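\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\rm T}}

\begin{document}

\title{The worst-case long-horizon efficient frontier for discounted wealth
under a market-dependent exit time with bounded density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
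In the regime-switching mean-variance model of Chen, Liu and Wu, the conditional distribution function of the exit time is the sum of a martingale and an increasing process with bounded density. We ask how poor the efficient frontier of discounted wealth can be if the density is at most $\kappa$ and the market price of risk has norm at least $\vartheta>0$. We find the worst-case frontier explicitly in the long-horizon limit, with an exponential error bound for every finite horizon. We also construct an exit time and a portfolio that attain the value up to this error. The portfolio depends on the exit model only through the assumed bounds. If the total probability of early exit is unrestricted, then for each fixed horizon the guaranteed Sharpe ratio is asymptotic to $\vartheta^2/(2\kappa)$ as $\kappa\to\infty$. This is asymptotically the square of the guarantee that holds when the martingale has no Brownian part. In the opposite direction, we find the largest Sharpe ratio that exit timing can create in a market without risk premium, over all horizons, given a floor on the conditional survival probability.

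\bigskip\noindent
{\bf Key words:} Mean-variance portfolio selection, random time horizon, model uncertainty, Sharpe ratio, reflected stochastic differential equation
\end{abstract}

\section{Introduction}

The efficient frontier of Markowitz \cite{Mar} records the least variance at which each expected return can be obtained. Zhou and Li \cite{ZL} computed it in continuous time by stochastic linear-quadratic control. Zhou and Yin \cite{ZY} let the market parameters switch with a Markov chain, and Shen, Wei and Zhao \cite{SWZ} let them depend on the whole history of the chain and the Brownian motion.

An investor may have to leave the market at a random time $\tau$ before the planned date $T$. Bouchard and Pham \cite{BP} and Blanchet-Scalliet et al.\ \cite{BEJM} studied utility maximization with such a horizon. Yu \cite{Yu} and Lv, Wu and Yu \cite{LWY} treated the mean-variance criterion. Chen, Liu and Wu \cite{CLW} solved the mean-variance problem in the non-Markovian regime-switching market. They write
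\[
F(t)=\PP(\tau\le t\mid\F_t)=\int_0^tf(s)\dd s+M(t),
\]
with a bounded density $f$ and a martingale $M$. In \cite{BEJM} the martingale is zero. When it is not, the exit can be correlated with future returns, and this can matter a great deal. Kardaras \cite{Kar} showed that an insider who observes the time at which the growth-optimal portfolio reaches its overall minimum would take no risk before that time. Choulli and Yansori \cite{CY} described the effect of a given random horizon on the log-optimal portfolio.

These papers fix the exit model. But $M$ is hard to estimate, and the example of \cite{Kar} shows that an exit time of unrestricted form can remove the whole risk premium. We therefore ask what the bounded density of \cite{CLW} guarantees by itself. \emph{How much of the risk premium can an exit time with $f\le\kappa$ destroy, and how should one invest against it?} To our knowledge this question has not been studied.

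We answer it for discounted wealth, in markets whose price of risk $\theta$ satisfies $|\theta|\ge\vartheta>0$. Suppose that $f\le\kappa$ and $F(T)\le\delta$, where $0<\delta\le1$. Let $b>0$ be the unique root of
\begin{equation}\label{root}
\frac1{\sinh^2b}-2\int_b^\infty\frac{\mathrm du}{(u-b+\sinh b\cosh b)\sinh^2u}
=\frac{\delta\vartheta^2}{\kappa}.
\end{equation}
Let $S_*$ be the infimum of the slope of the efficient frontier over all such markets and exit times. We prove that
\begin{equation}\label{main}
\lim_{T\to\infty}S_*^2=\frac{\vartheta^2\cosh^2b}{\kappa}-1,
\end{equation}
with explicit two-sided bounds for every $T$. For $\delta=1$ and fixed $T$, these bounds give $S_*\sim\vartheta^2/(2\kappa)$ as $\kappa\to\infty$. If $M$ has no Brownian part, the corresponding rate is $\vartheta/\sqrt{2\kappa}$, however the exit depends on the Markov chain. We also show that $M$ can help the investor. When $\theta\equiv0$ and $\delta<1$, we compute the supremum of the slope over all horizons and exit times.

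For a given exit time, the frontier is determined by a stochastic Riccati equation \cite{CLW}, which in general has no explicit solution. We do not solve it. We first replace the choice of the exit time by the choice of an increasing process. We then build this process, the portfolio and the extremal exit time from a single reflected equation. The use of a running extremum to control a process at a random time is borrowed from the martingales of Az\'ema and Yor \cite{AY} and the pathwise proofs of Doob's inequalities in \cite{ABPST}.

The paper proceeds as follows. Section 2 states the problem. Section 3 describes the admissible exit times and gives a dual formula for every finite horizon. Section 4 studies the reflected equation, and Section 5 uses it to bound the worst-case quadratic cost from both sides. Section 6 derives the results on the frontier, and Section 7 concludes.

\section{Problem Formulation}

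Let $(\Omega,\mathcal A,\PP)$ carry an $n$-dimensional Brownian motion $W$ and an independent finite-state Markov chain $\alpha$ with a fixed initial state. Let $\mathbb F=(\F_t)_{0\le t\le T}$ be their completed natural filtration. We assume that the space also carries a uniform random variable independent of $\F_T$.

As in \cite{CLW}, a market consists of a bond and $n$ stocks. The interest rate $r$, the vector $B$ of excess returns and the volatility matrix $\sigma$ are bounded and predictable, and $\sigma\sigma\tr$ is uniformly positive definite. The market price of risk $\theta=\sigma^{-1}B$ is then bounded and predictable.

Throughout, wealth is measured in units of the bond. This amounts to putting $r=0$ in the problem of \cite{CLW}. If $\pi(t)$ is the vector of amounts held in the stocks, set $\varphi(t)=e^{-\int_0^tr\dd s}\sigma(t)\tr\pi(t)$. The discounted wealth is $x=x_0+U$, where
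\[
U(t)=\int_0^t\varphi\tr(\theta\dd s+\mathrm dW).
\]
We call $\varphi$ a \emph{portfolio} if it is predictable and $\E\int_0^T|\varphi|^2\dd t<\infty$. We call $X=1-U$ its \emph{shortfall}. Every shortfall satisfies $\E\sup_{t\le T}X(t)^2<\infty$.

\begin{assumption}\label{ass}
There is a constant $\vartheta>0$ such that $|\theta(t)|\ge\vartheta$ on $[0,T]$.
\end{assumption}

An exit time is a positive $\mathcal A$-measurable random variable $\tau$. We take the right-continuous version of the submartingale $F(t)=\PP(\tau\le t\mid\F_t)$.

\begin{definition}
For $\kappa>0$ and $0<\delta\le1$, let $\TT(\kappa,\delta)$ be the set of exit times such that
\[
F(t)=\int_0^tf(s)\dd s+M(t),\qquad 0\le f\le\kappa,\qquad F(T)\le\delta,
\]
where $f$ is predictable and $M$ is a martingale. We write $M=\int Z\tr\mathrm dW+M^\alpha$, where $M^\alpha$ is the purely discontinuous part, driven by the chain.
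\end{definition}

The process $\int f\dd t$ is the dual predictable projection of $\one_{\{\tau\le t\}}$. Hence, if $\xi$ is continuous and adapted with $\E\sup|\xi|<\infty$, then
\begin{equation}\label{proj}
\E[\xi(\tau);\tau\le t]=\E\int_0^tf\xi\dd s,\qquad
\E\,\xi(\tau\wedge T)=\E\Big[\int_0^Tf\xi\dd s+(1-F(T))\xi(T)\Big].
\end{equation}

The maximal Sharpe ratio and the value of the unconstrained quadratic problem are
\[
S(\tau)=\sup_\varphi\frac{\E\,U(\tau\wedge T)}{\sqrt{{\rm Var}\,U(\tau\wedge T)}},
\qquad
J(\tau)=\inf_\varphi\E\,X(\tau\wedge T)^2,
\]
with $0/0=0$. For a nonzero square-integrable variable $\xi$ we have $\min_c\E(1-c\xi)^2={\rm Var}\,\xi/\E\xi^2$. Since the portfolios form a vector space, it follows that
\begin{equation}\label{SJ}
S(\tau)^2=\frac1{J(\tau)}-1 .
\end{equation}
If $S(\tau)>0$, the infimum of ${\rm Var}\,x(\tau\wedge T)$ subject to $\E\,x(\tau\wedge T)=z$ is $(z-x_0)^2/S(\tau)^2$. Thus $S(\tau)$ is the slope of the efficient frontier. If $S(\tau)=0$, no mean other than $x_0$ is feasible.

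\begin{definition}
The \emph{guaranteed Sharpe ratio} $S_*=S_*(\vartheta,\kappa,\delta,T)$ is the infimum of $S(\tau)$ over all markets satisfying Assumption \ref{ass} with constant $\vartheta$ and all $\tau\in\TT(\kappa,\delta)$.
\end{definition}

\begin{remark}
In \cite{CLW} it is also assumed that $\delta<1$ and that the integrands of $M$ satisfy a pathwise square-integrability bound. Our bounds on $S_*$ are unchanged under these extra conditions; see Remark \ref{class}.
\end{remark}

\section{Admissible Exit Times and Duality}

We first recall how to produce an exit time with a prescribed $F$. The construction is that of Jeanblanc and Song \cite{JS} and Li and Rutkowski \cite{LR}. We include its short proof.

\begin{lemma}\label{real}
Let $F=\int f\dd t+M$ take values in $[0,1]$, where $f\ge0$ is bounded and predictable and $M$ is a martingale with $M(0)=0$. Then there is an exit time with $\PP(\tau\le t\mid\F_t)=F(t)$ for all $t\le T$.
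\end{lemma}

\begin{proof}
Fix $u\le T$ and $k\ge1$. By the product rule,
\[
\Big(F(t)+\frac1k\Big)\exp\Big(-\int_u^t\frac{f}{F+1/k}\dd s\Big),\qquad u\le t\le T,
\]
is a local martingale. It is bounded, so it is a martingale. Letting $k\to\infty$ gives $\E[Q(u)\mid\F_u]=F(u)$, where $Q(u)=F(T)\exp(-\int_u^Tf/F\dd s)$.

The function $Q$ is nondecreasing. Its expectation is continuous and vanishes at $0$. Hence $Q(0)=0$, and $Q(u+)=Q(u)$ a.s.\ for each $u<T$. Let $\tau$ be the first time that $Q$ exceeds the independent uniform variable, and let $\tau=T+1$ if there is no such time. Then $\PP(\tau\le u\mid\F_T)=Q(u)$, and the claim follows.
\end{proof}

The next result holds in every market and for every finite horizon.

\begin{proposition}\label{dual}
With $\tau$ ranging over $\TT(\kappa,\delta)$,
\begin{equation}\label{dualf}
\begin{aligned}
\max_\tau J(\tau)&=\inf_\varphi\sup_\tau\E\,X(\tau\wedge T)^2\\
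&=\inf_{\varphi,\Lambda}\E\Big[\kappa\int_0^T(X^2-\Lambda)^+\dd t+X(T)^2+\delta\big(\Lambda(T)-X(T)^2\big)^+\Big].
\end{aligned}
\end{equation}
Here $\Lambda$ ranges over continuous adapted nondecreasing processes with $\Lambda(0)\in\mathbb R$ and $\Lambda(T)$ integrable.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the set of pairs $(f,\chi)$, where $f$ is predictable with values in $[0,\kappa]$ and $\chi$ is $\F_T$-measurable with values in $[0,\delta]$. This set is convex and weak$^*$ compact. For such a pair, put $F(t)=\E[\chi-\int_t^Tf\dd s\mid\F_t]$, so that $F\le\delta$. By Lemma \ref{real}, the pair comes from some $\tau\in\TT(\kappa,\delta)$ if and only if $F\ge0$ and $F(0)=0$. Define
\[
\mathcal L=\E\Big[\int_0^Tf\,(X^2-\Lambda)\dd t+(1-\chi)X(T)^2+\chi\Lambda(T)\Big].
\]
By integration by parts, the terms containing $\Lambda$ add up to $\Lambda(0)F(0)+\E\int_0^TF\dd\Lambda$. Their infimum over $\Lambda$ is $0$ if the pair comes from an exit time, and $-\infty$ otherwise. On the other hand, pointwise maximization of $\mathcal L$ over $\mathcal C$ gives the last expectation in \eqref{dualf}.

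The function $\mathcal L$ is affine and weak$^*$ continuous on $\mathcal C$, and it is convex in $(\varphi,\Lambda)$. Under these conditions Fan's minimax theorem \cite{Fan} gives $\max_{\mathcal C}\inf\mathcal L=\inf\max_{\mathcal C}\mathcal L$. So the first and last expressions in \eqref{dualf} are equal. The middle one lies between them.
\end{proof}

\begin{remark}
Assumption \ref{ass} cannot be weakened to $\theta\ne0$. Fix $\varepsilon\in(0,1)$ and let
\[
\mathrm dG=-\kappa(G-\varepsilon)\dd t-G(1-G)(G-\varepsilon)\dd W_1,\qquad G(0)=1.
\]
The process $G-\varepsilon$ solves a homogeneous linear equation, and $1-G$ solves a linear equation with a positive source. Hence $\varepsilon<G(t)<1$ for $t>0$. Take $F=1-G$ and $\theta=((1-G)(G-\varepsilon),0,\dots,0)\tr$. Then $Z=G\theta$, so \eqref{proj} and the product rule give
\[
\E\,U(\tau\wedge T)=\E\int_0^T\varphi\tr(G\theta-Z)\dd t=0
\]
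for every portfolio. Thus $S(\tau)=0$, although $\tau\in\TT(\kappa,1-\varepsilon)$ and $\theta(t)\neq0$ for all $t>0$.
\end{remark}

\section{Related Reflected Equation}

In this section we construct candidates for $\varphi$ and $\Lambda$ in \eqref{dualf}. Fix $b>0$ and put
\[
y_0=\frac1{\sinh b\cosh b},\qquad c=\frac1{y_0}-b,\qquad\gamma=\cosh^2b .
\]
Let $h(y)=\coth(1/y-c)$ for $0<y\le y_0$, and let $h(y)=1$ for $y\le0$. This function is smooth, nondecreasing and Lipschitz, and $h(y_0)=\coth b$. It satisfies
\begin{equation}\label{ode}
y^2h'=h^2-1,\qquad\text{and hence}\qquad\tfrac12y^2h''-hh'=-yh' .
\end{equation}
On $[0,y_0]$ define
\[
m(y)=\frac{yh'(y)}{h(y)},\qquad q(y)=\frac y{h(y)},\qquad H(y)=\int_0^y\big(h(w)-wh'(w)\big)\dd w .
\]
With $u=1/y-c\ge b$ we have $m=(u+c)/(\sinh u\cosh u)$. The function $\sinh u\cosh u-u$ is strictly increasing and equals $c$ at $u=b$. Therefore $m(0)=0$, $m(y_0)=1$, and $0<m<1$ in between. Since $q'=(1-m)/h$ and $H'=(1-m)h$, we obtain
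\begin{equation}\label{order}
0\le q\le H\le yh,\qquad q\le q(y_0)=1/\gamma,\qquad H'\ge0,\qquad H'(y_0)=0 .
\end{equation}
Finally, set
\[
a=a(b)=H(y_0)=y_0h(y_0)-2\int_0^{y_0}yh'\dd y,\qquad v=\frac1{a\gamma}.
\]
The substitution $u=1/y-c$ shows that $a(b)$ is the left-hand side of \eqref{root}.

\begin{lemma}\label{const}
The map $b\mapsto a(b)$ is a decreasing bijection of $(0,\infty)$ onto itself. Moreover,
\begin{equation}\label{vb}
\frac{1-e^{-a}}a<v<\min\Big\{1,\frac{1-e^{-3a}}a\Big\},
\qquad\text{and}\qquad 1-v\sim\frac{a^2}4\quad\text{as }a\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiate the left-hand side of \eqref{root}. Since $\mathrm dc/\mathrm db=2\sinh^2b$, we get
\[
a'(b)=-2y_0+4\sinh^2b\int_0^{y_0}y^2h'\dd y .
\]
By \eqref{order}, $y\le h/\gamma$. So the last integral is positive and smaller than $h(y_0)^3/(3\gamma^2)=y_0/(3\sinh^2b)$. Hence $-2y_0<a'(b)<-\frac23y_0$. Also $0<a(b)\le1/\sinh^2b$, which tends to $0$ as $b\to\infty$. Integrating from $b$ to $\infty$ gives
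\[
\tfrac23\log\coth b<a(b)<2\log\coth b .
\]
This proves the first assertion. It also gives $e^{-3a}<\tanh^2b<e^{-a}$, and the two exponential bounds follow from $av=1-\tanh^2b$.

By \eqref{ode}, $h-1/h=ym$. Therefore
\[
a(1-v)=H(y_0)-q(y_0)=\int_0^{y_0}y\,m(1-m)\dd y>0 .
\]
Substituting $1/y=1/y_0+w$ gives
\[
\frac{a(1-v)}{y_0^3}=\int_0^\infty\frac{m(1-m)}{(1+y_0w)^3}\dd w,
\qquad m=(1+y_0w)\frac{\sinh2b}{\sinh(2b+2w)} .
\]
The integrand is at most $e^{-2w}$, and it tends to $e^{-2w}(1-e^{-2w})$ as $b\to\infty$. So the integral tends to $1/4$. By \eqref{order}, $\tanh b\le a/y_0\le\coth b$, and thus $a/y_0\to1$. This proves the asymptotic formula.
\end{proof}

Now consider, in any market, the equation
\begin{equation}\label{rsde}
\left\{
\begin{aligned}
&\mathrm dy=-y\,\theta\tr\mathrm dW-h(y)|\theta|^2\dd t-y_0\dd\ell,\qquad y(0)=y_0,\qquad y(t)\le y_0,\\
&\ell\text{ is continuous and nondecreasing},\qquad\ell(0)=0,\qquad\int_0^T(y_0-y)\dd\ell=0 .
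\end{aligned}
\right.
\end{equation}
Its coefficients are uniformly Lipschitz in $y$, and the Skorokhod map on a half-line is Lipschitz in the supremum norm. So the usual Picard iteration gives a unique adapted solution. Let $\zeta$ be the first time that $y=0$, with $\zeta=\infty$ if there is none. We stop $y$ and $\ell$ at $\zeta$ and define
\[
L=e^{\ell}\tanh b,\qquad\hat X=Lh(y),\qquad Y=Ly,\qquad D=\hat X^2-L^2 .
\]
Then $\hat X(0)=1$ and $Y(0)=D(0)=1/\gamma$. The process $D$ is nonnegative and vanishes from $\zeta$ on. The increasing process $L^2$ plays the role of $\Lambda$.

\begin{lemma}\label{ito}
The process $\hat X$ is the shortfall of the portfolio
\begin{equation}\label{phihat}
\hat\varphi(t)=m(y(t))\,\hat X(t)\,\theta(t),
\end{equation}
and $\E\hat X(t)^2\le1$. Moreover,
\begin{equation}\label{dH}
\mathrm dH(y)=-|\theta|^2\one_{\{t\le\zeta\}}\dd t-yH'(y)\,\theta\tr\mathrm dW .
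\end{equation}
For every shortfall $X$, the process
\begin{equation}\label{mart}
Y(t)X(t)+\int_0^{t\wedge\zeta}\hat XX|\theta|^2\dd s
\end{equation}
is a martingale with initial value $1/\gamma$.
\end{lemma}

\begin{proof}
Up to time $\zeta$, It\^o's formula, \eqref{ode} and $y_0h'(y_0)=h(y_0)$ give
\[
\mathrm dh(y)=-yh'(y)\,\theta\tr(\theta\dd t+\mathrm dW)-h(y)\dd\ell .
\]
Since $\mathrm dL=L\dd\ell$, we get $\mathrm d\hat X=-m(y)\hat X\theta\tr(\theta\dd t+\mathrm dW)$. This remains true after $\zeta$, because $m(0)=0$. The equation is linear with bounded coefficients, so $\hat\varphi$ is a portfolio. The drift of $\hat X^2$ is $-m(2-m)\hat X^2|\theta|^2\le0$, and hence $\E\hat X(t)^2\le1$.

Next, $H''=-yh''$, so \eqref{ode} gives
\[
\tfrac12y^2H''-hH'=-h^2-y\big(\tfrac12y^2h''-hh'\big)=-h^2+y^2h'=-1 .
\]
Together with $H'(y_0)=0$, this proves \eqref{dH}.

Finally, $\mathrm dY=-Y\theta\tr\mathrm dW-\hat X|\theta|^2\one_{\{t\le\zeta\}}\dd t$. By the product rule, \eqref{mart} is a local martingale. Since $0\le Y=q(y)\hat X\le\hat X$, it is dominated by a constant multiple of the integrable variable $\sup\hat X\cdot\sup|X|$. So it is a martingale.
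\end{proof}

\section{Solution to the Worst-Case Quadratic Problem}

From now on $b$ is the root of \eqref{root}. Thus
\[
a=\frac{\delta\vartheta^2}\kappa,\qquad\delta v=\frac{\kappa}{\vartheta^2\cosh^2b}.
\]
The error term is
\[
R(T)=\begin{cases}\gamma^{-1}e^{-\gamma\vartheta^2T},&\delta=1,\\[2pt]
13\,e^{-\vartheta^2T/24},&\delta<1.\end{cases}
\]

\begin{theorem}\label{thm}
Let $T,\vartheta,\kappa>0$ and $0<\delta\le1$.

{\rm(i)} In every market satisfying Assumption \ref{ass}, there is one portfolio whose shortfall satisfies
\[
\E\,X(\tau\wedge T)^2\le\delta v+R(T)\qquad\text{for all }\tau\in\TT(\kappa,\delta).
\]
If $\delta=1$, this portfolio can be taken to be \eqref{phihat}.

{\rm(ii)} In every market with $|\theta|\equiv\vartheta$, there is $\hat\tau\in\TT(\kappa,\delta)$ with
\begin{equation}\label{Fhat}
F(t)=\delta\Big(1-\frac{H(y(t))}a\Big),\qquad f(t)=\kappa\one_{\{t\le\zeta\}},
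\end{equation}
and it satisfies $J(\hat\tau)\ge\delta v$.
\end{theorem}

The proof of (i) rests on two estimates, which we establish first.

\begin{lemma}\label{est}
Under Assumption \ref{ass}, for all $t\le T$,
\[
\E\Big[aL(t)^2+\int_0^tD|\theta|^2\dd s\Big]\le\frac1\gamma,
\qquad\E D(t)\le\frac1\gamma e^{-\gamma\vartheta^2t}.
\]
\end{lemma}

\begin{proof}
Put $V=Y\hat X+L^2(a-H(y))$, so that $V(0)=1/\gamma$. By \eqref{order},
\[
V=L^2\big(yh(y)+a-H(y)\big)\ge aL^2 .
\]
The process $L$ increases only when $H(y)=a$. So \eqref{dH} and \eqref{mart}, with $X=\hat X$, show that $V+\int D|\theta|^2\dd s$ is a local martingale. It is nonnegative, hence a supermartingale. This gives the first estimate.

Before $\zeta$, \eqref{ode} and \eqref{order} give
\[
m(2-m)\hat X^2\ge m\hat X^2=\frac{L^2h\,(h^2-1)}y=\frac D{q(y)}\ge\gamma D .
\]
From $\zeta$ on, both ends of this inequality vanish. The finite variation part of $\mathrm dD$ is $-m(2-m)\hat X^2|\theta|^2\dd t-\mathrm d(L^2)$. Therefore $e^{\gamma\vartheta^2t}D(t)$ is a nonnegative local supermartingale, and the second estimate follows.
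\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
(i) Let $\tau\in\TT(\kappa,\delta)$ and $t\le T$. Since $L$ is nondecreasing and $D\ge0$,
\begin{equation}\label{path}
\hat X(\tau\wedge t)^2\le L(t)^2+D(\tau)\one_{\{\tau\le t\}}+D(t).
\end{equation}
We have $f\le\kappa\le(\delta/a)|\theta|^2$. So \eqref{proj} and Lemma \ref{est} give
\begin{equation}\label{key}
\delta\,\E L(t)^2+\E[D(\tau);\tau\le t]
\le\frac\delta a\,\E\Big[aL(t)^2+\int_0^tD|\theta|^2\dd s\Big]\le\delta v .
\end{equation}
If $\delta=1$, take $t=T$ in \eqref{path}. The claim then follows from \eqref{key} and the bound on $\E D(T)$.

Let $\delta<1$. The investor may now stay until $T$ whatever the market does, so the terminal shortfall must also be small. Put $t_1=T/2$ and $\eta=e^{-\vartheta^2T/24}$. For $t\ge t_1$ let
\[
\Gamma(t)=\exp\Big(\int_{t_1}^t\theta\tr\mathrm dW+\frac12\int_{t_1}^t|\theta|^2\dd s\Big),
\qquad\rho=\inf\{t\ge t_1:\Gamma(t)=1+1/\eta\}.
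\]
Use $\hat\varphi$ on $[0,t_1]$ and $\eta\hat X(t_1)\Gamma\theta\one_{\{t\le\rho\}}$ afterwards. The latter is bounded in norm by $2\hat X(t_1)|\theta|$, so this defines a portfolio. For $t\ge t_1$ its shortfall is
\[
X(t)=\hat X(t_1)\big(1+\eta-\eta\Gamma(t\wedge\rho)\big)\in\big[0,(1+\eta)\hat X(t_1)\big].
\]

Multiply \eqref{path}, with $t=t_1$, by $\one_{\{\tau\le T\}}$. We have $\PP(\tau\le T\mid\F_T)\le\delta$ and $\E D(t_1)\le\eta$. So \eqref{key} gives
\[
\E[X(\tau)^2;\tau\le T]\le(1+\eta)^2(\delta v+\eta)\le\delta v+7\eta .
\]
The process $\Gamma^{-1/2}\exp(\frac18\int_{t_1}^\cdot|\theta|^2\dd s)$ is a martingale. By Markov's inequality,
\[
\PP(\rho>T\mid\F_{t_1})\le(2/\eta)^{1/2}\,\E[\Gamma(T)^{-1/2}\mid\F_{t_1}]
\le(2/\eta)^{1/2}e^{-\vartheta^2T/16}=\sqrt2\,\eta .
\]
Since $X(T)=0$ on $\{\rho\le T\}$ and $\E\hat X(t_1)^2\le1$, we get $\E X(T)^2\le4\sqrt2\,\eta$. As $7+4\sqrt2<13$, this proves (i).

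(ii) The process $F$ in \eqref{Fhat} starts at $0$ and takes values in $[0,\delta]$. By \eqref{dH},
\[
\mathrm dF=\kappa\one_{\{t\le\zeta\}}\dd t+\frac\delta a\,yH'(y)\,\theta\tr\mathrm dW .
\]
So Lemma \ref{real} provides $\hat\tau\in\TT(\kappa,\delta)$. By \eqref{order},
\[
1-F(T)\ge\frac\delta aH(y(T))\ge\frac\delta a\,q(y(T))=\frac\delta a\,\frac{Y(T)}{\hat X(T)} .
\]
Let $X$ be any shortfall. Then $\tilde X=2X-\hat X$ is also a shortfall, and $X^2\ge\hat X\tilde X$. Using \eqref{proj}, and then the martingale \eqref{mart} for $\tilde X$, we obtain
\[
\E\,X(\hat\tau\wedge T)^2
\ge\frac\delta a\,\E\Big[\int_0^{T\wedge\zeta}\hat X\tilde X\vartheta^2\dd t+Y(T)\tilde X(T)\Big]
=\frac\delta{a\gamma}=\delta v .\qedhere
\]
\end{proof}

\begin{remark}
The portfolio \eqref{phihat} has a simple description. We have $\hat X\le L\coth b$, with equality at time $0$ and whenever $L$ increases. Hence $L(t)=\tanh b\cdot\max_{s\le t}\hat X(s)$. So $m(y)$ is a function of the ratio of the current shortfall to the largest shortfall so far. When wealth is at its running minimum, $m=1$ and the investor holds $\hat X\theta$, the classical feedback position of \cite{ZL}. Otherwise she holds less. She leaves the stocks for good once the shortfall has fallen to the fraction $\tanh b$ of its largest value.
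\end{remark}

\begin{remark}\label{class}
The exit time $\hat\tau$ has bounded $Z$ and $M^\alpha=0$. For $\delta<1$ it therefore meets all the conditions that \cite{CLW} imposes on exit times. For $\delta=1$, replace $F$ by $(1-\varepsilon)F$. The new exit time meets those conditions, and by \eqref{proj} its value is at least $(1-\varepsilon)v$. Here $\varepsilon>0$ is arbitrarily small.
\end{remark}

\section{Guaranteed Efficient Frontier}

We now translate Theorem \ref{thm} into statements about means and variances.

\begin{theorem}\label{front}
For all $T,\vartheta,\kappa>0$ and $0<\delta\le1$,
\begin{equation}\label{two}
\frac1{\delta v+R(T)}-1\le S_*^2\le\frac1{\delta v}-1 .
\end{equation}
In particular, \eqref{main} holds. Suppose that $\bar J=\delta v+R(T)<1$ and that the market satisfies Assumption \ref{ass}. Then for every $\tau\in\TT(\kappa,\delta)$ and every $z\in\mathbb R$, the discounted mean-variance problem is feasible and
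\[
\inf\big\{{\rm Var}\,x(\tau\wedge T):\E\,x(\tau\wedge T)=z\big\}\le\frac{\bar J}{1-\bar J}\,(z-x_0)^2 .
\]
Moreover, the portfolio of Theorem \ref{thm}{\rm(i)} has Sharpe ratio at least $(1/\bar J-1)^{1/2}$ for all these $\tau$ simultaneously.
\end{theorem}

\begin{proof}
All statements but the last follow from Theorem \ref{thm} and \eqref{SJ}. For the last, let $\mu$ and $s^2$ be the mean and variance of $U(\tau\wedge T)$. Then $(1-\mu)^2+s^2\le\bar J<1$, so $\mu>0$. Also
\[
\frac{s^2}{\mu^2+s^2}=\min_{k\in\mathbb R}\E\big(1-kU(\tau\wedge T)\big)^2\le\bar J,
\]
which is the required bound.
\end{proof}

The error term is small enough to give a sharp asymptotic formula at a fixed horizon.

\begin{corollary}[fast exit]\label{fast}
Let $\delta=1$, and fix $T>0$ and $\vartheta>0$. Then $S_*>0$ for every $\kappa$, and
\[
S_*\sim\frac{\vartheta^2}{2\kappa}\qquad\text{as }\kappa\to\infty .
\]
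\end{corollary}

\begin{proof}
Since $\gamma\vartheta^2=\kappa/v>\kappa$, we have $R(T)\le e^{-\kappa T}=o(a^2)$. The asymptotic formula follows from \eqref{two} and \eqref{vb}. Positivity follows because $S_*$ is nonincreasing in $\kappa$.
\end{proof}

For comparison we solve the same problem when $M$ has no Brownian part. The part $M^\alpha$ remains arbitrary.

\begin{proposition}\label{noZ}
Let $T\ge\delta/\kappa$. The maximum of $J(\tau)$ over all markets satisfying Assumption \ref{ass} and all $\tau\in\TT(\kappa,\delta)$ with $Z\equiv0$ is
\[
\delta\,\frac{1-e^{-a}}a+(1-\delta)e^{-\vartheta^2T}.
\]
\end{proposition}

\begin{proof}
Take the feedback portfolio $\varphi=X\theta$. Then $X(t)^2\le N(t)e^{-\vartheta^2t}$, where $N$ is the stochastic exponential of $-2\int\theta\tr\mathrm dW$. Since $Z\equiv0$, we have $[N,M]=0$. Hence
\[
\tilde F(t):=\E[N(t)F(t)]=\int_0^t\E[Nf]\dd s\le\min(\kappa t,\delta).
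\]
By \eqref{proj} and integration by parts,
\[
\E\,X(\tau\wedge T)^2\le e^{-\vartheta^2T}+\int_0^T\vartheta^2e^{-\vartheta^2t}\tilde F(t)\dd t .
\]
Replacing $\tilde F(t)$ by $\min(\kappa t,\delta)$ gives the stated value as an upper bound.

Conversely, let $|\theta|\equiv\vartheta$ and $F(t)=\min(\kappa t,\delta)$. For any portfolio, the drift of $X^2$ is $|\varphi|^2-2X\varphi\tr\theta\ge-\vartheta^2X^2$. Thus $\E X(t)^2\ge e^{-\vartheta^2t}$, and \eqref{proj} gives equality.
\end{proof}

For $\delta=1$, the squared Sharpe ratio guaranteed by Proposition \ref{noZ} is $a/(1-e^{-a})-1\sim a/2$. In Corollary \ref{fast} it is the Sharpe ratio itself that is asymptotic to $a/2$. So correlation of the exit with future Brownian returns changes the order of the guarantee from $\kappa^{-1/2}$ to $\kappa^{-1}$. Dependence on the chain through $M^\alpha$ alone does not change the guarantee.

The same correlation can also favour the investor. The next theorem measures this effect in a market with no risk premium.

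\begin{theorem}[no risk premium]\label{fair}
Let $\theta\equiv0$, $0<\delta<1$ and $\varepsilon=1-\delta$. Put
\[
p=\tfrac12\big(\varepsilon+\sqrt{4\varepsilon-3\varepsilon^2}\big).
\]
Every exit time with $F(T)\le\delta$ satisfies $S(\tau)^2\le1/p-1$. For each $\kappa>0$, the supremum of $S(\tau)^2$ over $\TT(\kappa,\delta)$ tends to $1/p-1$ as $T\to\infty$.
\end{theorem}

\begin{proof}
Note that $p^2=\varepsilon(\delta+p)$ and $\beta:=p/\varepsilon>1$. Let $X$ be a shortfall and let $I(t)=\min_{s\le t}|X(s)|$. The process $I$ decreases only when $X=I$, so $\mathrm d(2XI-I^2)=2I\dd X$. Since $X$ is a square-integrable martingale, $\E[2X(T)I(T)-I(T)^2]=1$. We also have the identity
\[
\varepsilon X^2+\delta I^2=p\,(2XI-I^2)+\varepsilon(X-\beta I)^2 .
\]
Therefore
\[
\E\,X(\tau\wedge T)^2\ge\E\big[F(T)I(T)^2+(1-F(T))X(T)^2\big]
\ge\E\big[\delta I(T)^2+\varepsilon X(T)^2\big]\ge p .
\]
By \eqref{SJ}, this proves the bound.

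For sharpness, fix $0<s<1/\beta$ and put $w=(1-s\beta)/(1-s)\in(0,1)$. Let $T\ge j(1+1/\kappa)$, and run rounds $k=0,\dots,j-1$. Each round is a pause of length $1/\kappa$ followed by a bet of length $1$. A bet \emph{hits} on an event of probability $s$ determined by the increments of $W$ during that bet.

If no earlier bet has hit, $X$ equals $w^k$ during pause $k$. The next bet takes it to $\beta w^k$ on a hit and to $w^{k+1}$ otherwise. After the first hit, or after the last round, $X$ stays constant. Each bet is fair, so Brownian martingale representation realizes $X$ as a shortfall.

With independent probability $\delta$, let $\tau$ be uniform on the pause that immediately precedes the first hit. Otherwise, or if there is no hit, let $\tau>T$. Then $F(T)\le\delta$. Each bet is independent of the market history before it. So $f=\delta s\kappa$ during pauses not preceded by a hit, and $f=0$ elsewhere. Thus $\tau\in\TT(\kappa,\delta)$. With $\lambda=(1-s)w^2$,
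\[
\E\,X(\tau\wedge T)^2=s(\delta+\varepsilon\beta^2)\sum_{k<j}\lambda^k+\lambda^j .
\]
Let $j\to\infty$ and then $s\to0$. Since $(1-\lambda)/s\to2\beta-1$, the limit is $(\delta+\varepsilon\beta^2)/(2\beta-1)=p$.
\end{proof}

\begin{example}[numerical example]
The market in the numerical example of \cite{CLW} has $\vartheta=0.4$. Take $\delta=1$ and $b=1$. Numerical quadrature gives $a\approx0.44$, which corresponds to $\kappa\approx0.36$. For long horizons, the guaranteed Sharpe ratio is about $0.49$ among exit times with $Z\equiv0$, and about $0.22$ among all exit times in $\TT(\kappa,1)$. The portfolio \eqref{phihat} stops trading when the shortfall has fallen to about $76\%$ of its largest value.
\end{example}

\section{Conclusion}

When the market price of risk is bounded away from zero, a bound on the exit density guarantees a positive Sharpe ratio for discounted wealth, whatever the dependence between the exit and the market. The best guarantee is given by \eqref{root} and \eqref{main} in the long-horizon limit, and it lies within the bounds \eqref{two} at every finite horizon. One portfolio achieves the lower bound for all admissible exit times. Without a risk premium, a floor on the conditional survival probability gives the sharp upper bound of Theorem \ref{fair}.

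Two questions are left open. At a finite horizon, we have the exact worst-case value only in the variational form \eqref{dualf}. Our results also do not cover nominal wealth with a positive interest rate, where the exit date carries risk even for an investor who holds only the bond.

\end{document}
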